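# Sharp Preview Limits for Learning the Closest Trackable Trajectory of Under-Actuated Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a trajectory is not trackable, iterative learning control (ILC) may still converge, but its limit need not be the closest trackable trajectory. This paper asks how far ahead a learning gain must look to find that trajectory, and how many trials it then needs. We consider known continuous-time linear systems that are under-actuated, have relative degree one, and have a transfer matrix with nonconstant column space. The updating laws are of first order, their gains may vary in time, and errors are measured by the $L^2$ norm of their derivative on $[0,T]$.

The best causal gains miss the optimum by a worst-case factor that we compute exactly. Every positive preview $h$ removes this loss, and a fixed gain reaches the optimum in $\lfloor T/h\rfloor+1$ trials. If no trial may increase the error, however, linear gains need of order $h^{-\nu}$ trials as $h\to0$, where $\nu$ is a controllability index of the trackable trajectories. For $\nu\ge2$, the least number of such trials that multiplies the excess error by at most $\epsilon$ is asymptotic to an explicit constant times $h^{-\nu}\arccos\epsilon$, and nonlinear gains cannot improve it.

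## I. Introduction

Iterative learning control improves the input of a system that repeats a task by using the error recorded in the preceding trial [1], [2]. Meng and Zhang [3] characterized the trajectories that a continuous-time linear system of relative degree one can track. For an under-actuated system these satisfy a nontrivial linear constraint, so a typical trajectory is untrackable. Theorem 3 of [3] shows that a class of causal laws converges even then, and expresses the limiting error through an oblique projection. It does not compare that error with the smallest possible one, which suggests a first problem:

- **P1)** How close to the best trackable approximation can a causal law come?

Convergence to least-squares solutions is known from norm-optimal ILC [4] and from the discrete-time designs in [5], [6]. Other treatments of untrackable tasks appear in [7], [8]. These designs may use the whole recorded error at every instant. Between them and causal laws lie gains with finite preview, which are used in practice [9]. Earlier work on the limitations of causal ILC concerns its equivalence to feedback [10], [11], and does not address a second problem:

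- **P2)** How much preview is needed to learn the closest trackable trajectory, and how many trials does this take, particularly if the error must never increase?

The closest quantitative results come from outside ILC. Sabag, Lale and Hassibi [12] found the optimal cost ratio between causal and clairvoyant controllers, in discrete time and on an infinite horizon. Liu and Seiler [13] showed that preview controllers approach noncausal performance as the preview tends to infinity. Zhao, Anitescu and Na [14] bounded the convergence rate of an overlapping Schwarz iteration for linear-quadratic control. To our knowledge, no earlier work determines the best rate or trial count for P2) over all gains with a given preview.

For the systems and the error norm specified in Section II, the contributions are as follows.

1. We solve P1) exactly by means of two Riccati equations. The lower bound covers nonlinear and iteration-varying gains.
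2. We give a necessary and sufficient *splicing criterion* for what one monotone trial with preview $h$ can accomplish.
3. We show that every $h>0$ suffices for P2), and find the best contraction factor per trial among linear gains that leave optimal inputs unchanged.
4. We prove that such gains need $\Theta(h^{-1})$ trials, whereas monotone ones need $\Theta(h^{-\nu})$. For $\nu\ge2$ we find the exact leading constant, with a lower bound that holds for nonlinear gains on one fixed trackable trajectory. This is the main result.

Section II states the problem. Section III develops the criteria, and Section IV determines the rates and trial counts. Examples and conclusions follow in Sections V and VI.

*Notations:* The Euclidean norm is $|\cdot|$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,T]$, or to an interval shown as a subscript. Operator norms are induced norms, and projectors are orthogonal. Let $\mathcal H=L^2([0,T];\mathbb R^q)$, and let $\mathcal H_t$ consist of its elements that vanish on $[0,t]$. Asymptotic notation refers to $h\to0$, with the system and $T$ fixed.

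## II. Problem Statement

As in [3], consider on $[0,T]$ the system
$$Y_k(s)=G_1(s)U_k(s)+G_2(s)D(s),\qquad k=0,1,\dots, \tag{1}$$
with $q$ outputs, $p$ square-integrable inputs, and a specified trajectory $y_d$. We assume:

- **C1)** $G_1$, $G_2$ and $D$ are rational, $G_1$ and $G_2$ are strictly proper, and $D$ is proper.
- **C2)** $q>p$, and $\lim_{s\to\infty}sG_1(s)$ has full column rank.
- **C3)** $y_d$ is absolutely continuous, $\dot y_d\in\mathcal H$, and $y_d(0)=y_k(0)$.

Put $e_k=y_d-y_k$ and $r_k=\dot e_k$. We measure the error by $\|r_k\|$, which also controls the uniform error because $|e_k(t)|\le\sqrt T\|r_k\|$. As $y_d$ varies, $r_0$ ranges over $\mathcal H$. If $N$ is the causal operator with transfer matrix $sG_1(s)$, a first-order updating law and its error dynamics are
$$u_{k+1}=u_k+\Lambda_k(r_k),\qquad r_{k+1}=r_k-N\Lambda_k(r_k). \tag{2}$$
The gains $\Lambda_k$ may be designed with full knowledge of $G_1$. They are bounded linear operators unless stated otherwise. The laws of [3] correspond to the proper gains $\Lambda=s^{-1}\Gamma(s)$.

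Let $\mathcal M$ be the range of $N$, so that $y_d$ is trackable if and only if $r_0\in\mathcal M$. After an orthogonal change of output coordinates, $sG_1$ consists of a biproper $p\times p$ block $N_1$ above a strictly proper block $N_2$. Put $H=N_2N_1^{-1}$. If $H=0$, the causal gain $[N_1^{-1}\ \ 0]$ finds the optimum in one trial. We therefore assume:

- **C4)** $H\ne0$, that is, the column space of $G_1(s)$ depends on $s$.

Conditions C1)–C4) are in force throughout. For a minimal realization $(A,B,C)$ of $H$, of order $n$,
$$\mathcal M=\{f=(v_f,Cx_f):\ \dot x_f=Ax_f+Bv_f,\ x_f(0)=0,\ v_f\in L^2\}. \tag{3}$$
This subspace is closed. Let $P$ be its projector and $P^\perp=I-P$. The closest trackable trajectory leaves the error $P^\perp r_0$, and we call $f_k=Pr_k=r_k-P^\perp r_0$ the *excess error*.

**Definition 1.** A map $\Lambda$, linear or not, has *preview* $h\ge0$ if, for every $t\in[0,T-h]$, the restriction of $\Lambda(r)$ to $[0,t]$ is determined by the restriction of $r$ to $[0,t+h]$. It is *causal* if $h=0$. A gain is *unbiased* if it vanishes on $\mathcal M^\perp$. It is *monotone* if $\|r-N\Lambda(r)\|\le\|r\|$ for all $r\in\mathcal H$.

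A fixed gain that yields $r_k\to P^\perp r_0$ for all $r_0$ is unbiased, since the limit is a fixed point. Every monotone gain is unbiased as well, since $\|r-N\Lambda(r)\|^2=\|r\|^2+\|N\Lambda(r)\|^2$ for $r\perp\mathcal M$.

The operator $N$ has a bounded causal left inverse. Choosing a gain with preview $h$ is thus equivalent to choosing $L=N\Lambda:\mathcal H\to\mathcal M$ with preview $h$. An unbiased gain acts by
$$f_{k+1}=Ef_k,\qquad E=(I-L)|_{\mathcal M},$$
and it is monotone exactly when $\|E\|\le1$.

*Problem statement.* For P1), we seek the best worst-case ratio $\|r_\infty\|/\|P^\perp r_0\|$ of causal gains. For P2), fix $\epsilon\in(0,1)$. Let $K(h,\epsilon)$ be the least $k$ for which some sequence of unbiased gains with preview $h$ achieves $\|f_k\|\le\epsilon\|f_0\|$ for all $r_0$. Define $K_{\rm m}(h,\epsilon)$ in the same way for monotone gains. We seek both quantities as $h\to0$.

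A *piece* is a pair $(v,Cx)$ satisfying $\dot x=Ax+Bv$ on an interval, and its *energy* is its squared $L^2$ norm. By minimality, a piece determines its state, and any two states can be joined on any interval of positive length. Pieces can be concatenated where their states agree. Let $X(0)=\Sigma(0)=0$ and
$$\begin{aligned}\dot X&=A^{\mathrm T}X+XA+C^{\mathrm T}C-XBB^{\mathrm T}X,\\ \dot\Sigma&=A\Sigma+\Sigma A^{\mathrm T}+BB^{\mathrm T}-\Sigma C^{\mathrm T}C\Sigma.\end{aligned} \tag{4}$$
By standard linear-quadratic theory, both matrices are nondecreasing and are positive definite for $t>0$. Among pieces of length $t$, the least energy starting from $\xi$ is $\xi^{\mathrm T}X(t)\xi$, and the least energy from $0$ to $\xi$ is $\xi^{\mathrm T}\Sigma(t)^{-1}\xi$.

Let $\nu$ be the least integer with $\operatorname{rank}[B,\dots,A^{\nu-1}B]=n$. Let the rows of $Z$ form a basis of the left null space of $[B,\dots,A^{\nu-2}B]$, which is the whole space if $\nu=1$. Then $\bar B=ZA^{\nu-1}B$ has full row rank, and we choose the basis so that $\bar B\bar B^{\mathrm T}=I$. The signal $z_f=Zx_f$ satisfies
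$$z_f^{(j)}=ZA^jx_f\quad(j<\nu),\qquad z_f^{(\nu)}=ZA^\nu x_f+\bar Bv_f. \tag{5}$$
Define
$$c_\nu=\sqrt{2\nu-1}\,\frac{(2\nu-2)!}{(\nu-1)!},\qquad \sigma=\max_{f\in\mathcal M,\ \|f\|=1}\|z_f\|>0. \tag{6}$$
The maximum exists because $f\mapsto z_f$ is compact.

Finally, let $\psi$ be the Legendre polynomial of degree $\nu-1$ on $[0,1]$, scaled so that $\psi^{(\nu-1)}=1$. Its norm in $L^2[0,1]$ is $1/c_\nu$, the least among polynomials of that degree with the same leading coefficient.

We need two lemmas. The first is a form of Arveson's distance formula [15]. The second is a version of Seidman's asymptotics for fast controls [16].

**Lemma 1.** Let $\mathcal X_t$ be decreasing linear subspaces of a Hilbert space $\mathcal X$, and let $R_t$ be increasing projectors on a Hilbert space $\mathcal Y$, with $t$ in a subset of $\mathbb R$. Suppose that linear maps $F_t:\mathcal X_t\to R_t\mathcal Y$ satisfy $\|F_t\|\le\gamma$, and that $R_tF_{t'}=F_t$ on $\mathcal X_{t'}$ for $t\le t'$. Then some linear $F:\mathcal X\to\mathcal Y$ with $\|F\|\le\gamma$ satisfies $R_tF=F_t$ on $\mathcal X_t$ for all $t$.

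**Lemma 2.** Uniformly for bounded $\xi$ and $\xi'$, the least energy of a piece of length $h$ from $\xi$ to $\xi'$ is
$$h^{1-2\nu}\big(c_\nu^2|Z(\xi'-\xi)|^2+o(1)\big).$$

Both lemmas are proved in the Appendix.

## III. Learnability Criteria

Let $\mathcal M[a,b]$ consist of the elements of $\mathcal M$ that vanish outside $[a,b]$. From now on, $R_t$ is the projector of $\mathcal M$ onto $\mathcal M\ominus\mathcal M[t,T]$. Put
$$\mathcal A_b=\mathcal M\ominus\mathcal M[0,b]=\overline{P\mathcal H_b}. \tag{7}$$
The second equality holds because $f\in\mathcal M$ is orthogonal to $P\mathcal H_b$ exactly when it vanishes on $[b,T]$.

**Lemma 3.** A bounded operator $E$ on $\mathcal M$ arises from an unbiased gain with preview $h$ if and only if $R_tE=R_t$ on $\mathcal A_{t+h}$ for all $t\in[0,T-h)$.

### A. Specific Criteria

The first theorem answers P1). Define
$$\kappa=\max_{0\le t\le T}\sqrt{1+\lambda_{\max}\big(X(T-t)\Sigma(t)\big)}>1. \tag{8}$$

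**Theorem 1.** Suppose that causal gains $\Lambda_k$, linear or not, make $r_k$ converge in $\mathcal H$ for every $r_0$, with $\|r_\infty\|\le\gamma\|P^\perp r_0\|$. Then $\gamma\ge\kappa$. Conversely, one fixed linear causal gain, possibly time-varying, attains $\gamma=\kappa$ with $r_\infty=r_1$.

*Remark 1.* Formula (8) is a finite-horizon counterpart of the competitive ratio in [12]. It has the same form as the inverse of the robust stability margin of Glover and McFarlane [17].

Now let $0<h<T$ and $f,f'\in\mathcal M$. A *splice of $(f',f)$ at* $t\in[0,T-h)$ is an element of $\mathcal M$ that equals $f'$ on $[0,t]$ and $f$ on $[t+h,T]$. Splices exist by controllability.

**Theorem 2.** Say that $f\to f'$ is *admissible* if $\|f'\|\le\|f\|$ and, at every $t\in[0,T-h)$, some splice of $(f',f)$ has norm at most $\|f\|$.

1. If a monotone gain with preview $h$, linear or not, takes the error $f\in\mathcal M$ to $f'$, then $f\to f'$ is admissible.
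2. Let $M,M':V\to\mathcal M$ be linear maps on a vector space $V$. If $Mf\to M'f$ is admissible for all $f\in V$, then some linear monotone gain with preview $h$ satisfies $EM=M'$.

*Remark 2.* The criterion says that switching from the new error to the old one within time $h$ must cost no more energy than the old error has. The passage from inequality (9) below to an operator is an interpolation argument of the kind used for nest algebras in [18].

### B. Technical Proofs

*Proof of Lemma 3.* The operator $L=(I-E)P$ has preview $h$ exactly when it maps each $\mathcal H_{t+h}$ into $\mathcal M[t,T]=\ker R_t$. Now apply (7). ∎

*Proof of Theorem 1.* *Necessity:* Fix $t\in(0,T)$, and write $X=X(T-t)$ and $\Sigma=\Sigma(t)$. Take $f\in\mathcal M$ with $x_f(t)=\xi\ne0$. Let $r_0$ equal $f$ on $[0,t]$ and vanish afterwards.

The initial error $f$ has limit zero, so causality forces the limit $r_\infty$ belonging to $r_0$ to vanish on $[0,t]$. Hence $r_0-r_\infty\in\mathcal M$ has state $\xi$ at $t$, and $\|r_\infty\|^2\ge\xi^{\mathrm T}X\xi$. On the other hand,
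$$\|P^\perp r_0\|^2=\min_{\xi'}\big[(\xi-\xi')^{\mathrm T}\Sigma^{-1}(\xi-\xi')+\xi'^{\mathrm T}X\xi'\big]=\xi^{\mathrm T}(\Sigma+X^{-1})^{-1}\xi.$$
Maximizing the quotient over $\xi$ and $t$ gives $\gamma\ge\kappa$.

*Sufficiency:* Put $\gamma_0=\sqrt{\kappa^2-1}$. Let $t\in(0,T)$, $r\in\mathcal H_t$ and $f\in\mathcal M$. The least-energy piece $\zeta$ on $[t,T]$ starting from $x_f(t)$ satisfies $\|\zeta\|\le\gamma_0\|f\|_{[0,t]}$, by (8). The function equal to $0$ before $t$ and to $f-\zeta$ afterwards lies in $\mathcal M[t,T]$. Therefore
$$\operatorname{dist}(r,\mathcal M[t,T])\le\|r-f\|_{[t,T]}+\gamma_0\|r-f\|_{[0,t]}\le\kappa\|r-f\|.$$
The square of the left side is $\|R_tPr\|^2+\|P^\perp r\|^2$. Taking $f=Pr$ gives $\|R_tPr\|\le\gamma_0\|P^\perp r\|$.

Lemma 1 thus applies to the maps $F_t(P^\perp r)=-R_tPr$ on $P^\perp\mathcal H_t$, and yields $F:\mathcal M^\perp\to\mathcal M$ with $\|F\|\le\gamma_0$. The operator $L=P+FP^\perp$ is causal, since $R_tL=0$ on $\mathcal H_t$. It gives $r_1=(I-F)P^\perp r_0$, so $\|r_1\|\le\kappa\|P^\perp r_0\|$ and $Lr_1=0$. ∎

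*Proof of Theorem 2.* Let $w$ be the splice of $(f',f)$ at $t$ of least norm, so that $w\perp\mathcal M[t,t+h]$. We have $w-f\perp\mathcal A_{t+h}$ and $R_tw=R_tf'$. Hence, for $d\in\mathcal A_{t+h}$,
$$\|f+d\|^2-\|R_t(f'+d)\|^2=\|f\|^2-\|w\|^2+\|(I-R_t)(w+d)\|^2.$$
The last term has infimum zero over $d$. Indeed, an element of $\mathcal M[t,T]$ orthogonal to $(I-R_t)\mathcal A_{t+h}$ lies in $\mathcal M[t,t+h]$, and is therefore orthogonal to $(I-R_t)w$. Consequently, $\|w\|\le\|f\|$ is equivalent to
$$\|R_t(f'+d)\|\le\|f+d\|\qquad\text{for all }d\in\mathcal A_{t+h}. \tag{9}$$

1) Monotonicity gives $\|f'\|\le\|f\|$. For $r\in\mathcal H_{t+h}$, the preview condition shows that the gain takes $f+r$ to $f'+r+m$ with $m\in\mathcal M[t,T]$. Apply monotonicity and subtract $\|P^\perp r\|^2$ from both squared norms. This gives $\|f'+Pr+m\|\le\|f+Pr\|$. Since $R_tm=0$, inequality (9) follows from (7).

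2) By (9), $F_t(Mf+d)=R_t(M'f+d)$ is a well-defined contraction on $MV+\mathcal A_{t+h}$. Add the index $t=T$, with $R_T=I$ and the contraction $F_T(Mf)=M'f$ on $MV$. Lemma 1 gives a contraction $E$ with $EM=M'$ and $R_tE=R_t$ on $\mathcal A_{t+h}$. Lemma 3 completes the proof. ∎

## IV. Finite-Preview ILC Synthesis

### A. Rates and Trial Counts

For $0<h<T$, define
$$\rho(h)=\sqrt{1-\lambda_{\min}\big(\Sigma(T)^{-1}\Sigma(h)\big)}. \tag{10}$$

**Theorem 3.** Let $0<h<T$.

1. The minimum of $\|E\|$ over unbiased linear gains with preview $h$ is $\rho(h)\in(0,1)$. In particular, a fixed monotone gain learns the closest trackable trajectory at a geometric rate. Moreover,
$$1-\rho(h)^2\sim\frac{h^{2\nu-1}}{c_\nu^2\,\lambda_{\max}(Z\Sigma(T)Z^{\mathrm T})}.$$
2. If $0<kh<T$, any $k$ such gains satisfy $\|E_{k-1}\cdots E_0\|\ge\rho(kh)>0$. One fixed such gain has $E^m=0$ for $m=\lfloor T/h\rfloor+1$. Hence $K(h,\epsilon)=\Theta(h^{-1})$.

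Repeating the gain of part 1 guarantees accuracy $\epsilon$ after $O(h^{1-2\nu})$ trials. For $\nu\ge2$ this bound can be improved without losing monotonicity.

Divide $[0,T]$ into $m=\lceil4T/h\rceil$ equal cells with nodes $t_0,\dots,t_m$. Let $\mathcal S_1$ and $\mathcal S_2$ consist of the elements of $\mathcal M$ whose state vanishes at the odd and at the even interior nodes, respectively. Each is an orthogonal sum of spaces $\mathcal M[a,b]$ with $b-a\le h/2$, so their projectors $P_1,P_2$ have preview $h/2$. For $0<\delta\le1/2$, set
$$I-L_\delta=\big(I-(1+\beta)P_2\big)\big(I-(1+\beta)P_1\big),\qquad\beta=\frac{1-\delta}{1+\delta}. \tag{11}$$
This defines a monotone gain with preview $h$. It is a block form of Young's over-relaxation [19], and our analysis of it uses principal angles as in [20].

**Theorem 4.** Fix $\epsilon\in(0,1)$.

1. There is $c>0$ such that, for small $h$, the fixed gain (11) with $\delta=ch^\nu$ gives $\|f_k\|\le3e^{-ckh^\nu}\|f_0\|$. This order is optimal: $K_{\rm m}(h,\epsilon)=\Theta(h^{-\nu})$.
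2. If $\nu\ge2$, then
$$\lim_{h\to0}h^\nu K_{\rm m}(h,\epsilon)=c_\nu\,\sigma\arccos\epsilon. \tag{12}$$
3. If $\nu\ge2$, there is a continuous $g\in\mathcal M$ of norm one, independent of $h$, such that $r_0=g$ implies
$$\|r_k\|\ge\cos\frac{kh^\nu}{c_\nu\sigma}-o(1)\qquad\text{for }0\le kh^\nu\le\frac\pi2c_\nu\sigma. \tag{13}$$
This holds uniformly in $k$ and over all sequences of monotone gains with preview $h$, linear or not.

*Remark 3.* The trajectory in part 3 is trackable. Requiring monotonicity for untrackable errors therefore also slows the learning of trackable ones. For a square system of relative degree one, in contrast, the causal gain $N^{-1}$ is monotone and finishes in one trial.

*Remark 4.* The gains attaining (12) rotate the error into a component whose state vanishes on a fine grid. That component supplies the energy needed for splices, and is removed in the last trial. The square-root improvement and the angular speed limit have analogues for lifted Markov chains [21] and quantum search [22], though no result from those settings is used.

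### B. Further Discussions

All results hold with the same constants if $\dot e_k$ is replaced by $\dot e_k+ae_k$ for any real $a$. This replaces $sG_1$ by $(s+a)G_1$ and leaves $H$ unchanged.

Over-actuated systems are covered by duality. Reversing time and taking adjoints preserves preview and turns $I-\Lambda N$ into $I-\tilde N\tilde\Lambda$, where $\tilde N$ belongs to $G_1^{\mathrm T}$. If $G_1^{\mathrm T}$ satisfies C2) and C4), the operator-norm statements of Theorems 3 and 4 thus describe convergence of $u_k$ in $L^2$ to the desired input closest to $u_0$. Monotonicity then means that the distance to each desired input never increases.

The gains attaining the constant in (12) vary with $k$ and are obtained from Theorem 2 without a closed formula. We do not know whether a fixed gain attains that constant. The lower bounds of this section are not claimed for laws that use errors from several earlier trials.

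### C. Convergence Analysis

*Proof of Theorem 3.* 1) By Lemmas 1 and 3, the minimum exists and equals $\sup_t\|R_t|_{\mathcal A_{t+h}}\|$. Fix $b=t+h<T$, and write $X=X(T-b)$ and $\Xi f=x_f(b)$. Since $\ker\Xi=\mathcal M[0,b]\oplus\mathcal M[b,T]$,
$$\mathcal A_b=\operatorname{ran}\Xi^*\oplus\mathcal M[b,T],$$
and $R_t$ annihilates the second summand.

For $a<b$, the least energy of $f\in\mathcal M[a,T]$ with $\Xi f=\xi$ is $\xi^{\mathrm T}(\Sigma(b-a)^{-1}+X)\xi$. The projection of $\Xi^*c$ onto $\mathcal M[a,T]$ therefore has squared norm $c^{\mathrm T}(\Sigma(b-a)^{-1}+X)^{-1}c$. Taking $a=0$ and $a=t$ shows that $1-\|R_t|_{\mathcal A_b}\|^2$ is the largest $\lambda$ for which
$$\Sigma(b)^{-1}+X\succeq\lambda\big(\Sigma(h)^{-1}+X\big).$$
The value $\lambda=1-\rho(h)^2\in(0,1]$ is always feasible, because $\Sigma(b)\preceq\Sigma(T)$ and $X\succeq0$. The largest feasible value tends to it as $b\to T$. This proves that the minimum is $\rho(h)$.

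If $\rho(h)$ were zero, $\Sigma$ would be constant on $[h,T]$. Uniqueness for the autonomous equation (4) would then give $\Sigma(T)=\Sigma(0)=0$, which is false. The asymptotic formula follows from Lemma 2, which gives $h^{2\nu-1}\Sigma(h)^{-1}\to c_\nu^2Z^{\mathrm T}Z$.

2) A composition of $k$ unbiased trials with preview $h$ is one unbiased trial with preview $kh$. Part 1 gives the lower bound. Since $\rho(0^+)=1$, it also shows that $hK(h,\epsilon)$ is bounded away from zero.

For the construction, take $m=\lfloor T/h\rfloor+1$ and $b_j=jT/m$, so that $b_j-h<b_{j-1}$. Let $Q_j$ project $\mathcal H$ onto $\mathcal M[0,b_j]$. If $b_j\le h$, put $\chi_j=I$. Otherwise, for $f\in\mathcal M$, let $\chi_jf$ vanish up to time $b_j-h$, reach $x_f(b_{j-1})$ at $b_{j-1}$ with least energy, and equal $f$ afterwards. Set
$$L=\sum_{j=1}^m\chi_j(Q_j-Q_{j-1}).$$
This operator is unbiased. For $r\in\mathcal H_{t+h}$, only terms with $b_j>t+h$ contribute, and they vanish on $[0,t]$. Thus $L$ has preview $h$. If $f\in\operatorname{ran}(Q_j-Q_{j-1})$, then $Ef=f-\chi_jf\in\mathcal M[0,b_{j-1}]$. Hence $E\mathcal M[0,b_j]\subseteq\mathcal M[0,b_{j-1}]$ for all $j$, and $E^m=0$. ∎

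*Proof of Theorem 4, part 1.* Given $w\in\mathcal M$, construct $w_2\in\mathcal S_2$ from least-energy pieces, with state $x_w(t_j)$ at odd nodes and state zero at even nodes. Then $w-w_2\in\mathcal S_1$. Summing Lemma 2 over the cells gives $\|w_2\|\le c'h^{-\nu}\max|x_w|$ for a constant $c'$. Therefore, for $f,w\in\mathcal M$,
$$|\langle f,w\rangle|\le\big(\|P_1f\|+\|P_2f\|\big)\big(\|w\|+c'h^{-\nu}\max|x_w|\big). \tag{14}$$
Taking $w=f$ and using $\max|x_f|=O(\|f\|)$, we find $c>0$ such that
$$\|P_1f\|+\|P_2f\|\ge ch^\nu\|f\|. \tag{15}$$

The space $\mathcal S_1\cap\mathcal S_2$ has finite codimension in $\mathcal M$. By the principal-angle decomposition, its complement is an orthogonal sum of lines and planes invariant under $P_1$ and $P_2$. In each plane the two ranges are lines meeting at an angle $\vartheta$. On $\mathcal S_1\cap\mathcal S_2$ and on the invariant lines, $E=I-L_\delta$ acts as $\beta^2$ or $-\beta$, because (15) excludes $P_1=P_2=0$.

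In a plane, $E$ has determinant $\beta^2$ and trace $(1+\beta)^2\cos^2\vartheta-2\beta$. If $\sin\vartheta\ge\delta$, the trace lies in $[-2\beta,2\beta]$, so both eigenvalues have modulus $\beta$. Since $E$ is a contraction, its squared Frobenius norm is at most $1+\beta^4$. The off-diagonal entry of its Schur form thus has modulus at most $1-\beta^2$.

Let $\mathcal M_\delta$ be the sum of the planes with $\sin\vartheta<\delta$. We have shown that
$$\big\|E^k|_{\mathcal M\ominus\mathcal M_\delta}\big\|\le\beta^k+k\beta^{k-1}(1-\beta^2)\le(1+6k\delta)e^{-2k\delta}\le3e^{-k\delta}. \tag{16}$$
In any plane, a unit vector annihilated by $P_2$ has $\|P_1f\|=\sin\vartheta$. By (15), $\mathcal M_\delta=\{0\}$ for $\delta=ch^\nu$, which proves the upper bound. The lower bound follows from Theorem 3 if $\nu=1$, and from part 3 otherwise. ∎

*Proof of Theorem 4, part 3.* Let $g$ be a maximizer in (6), and put $\phi=z_g/\sigma^2$. Then
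$$\|\phi\|=1/\sigma,\qquad\langle f,g\rangle=\langle z_f,\phi\rangle\quad(f\in\mathcal M). \tag{17}$$
By (3), this identity gives
$$v_g(t)=\int_t^TB^{\mathrm T}e^{A^{\mathrm T}(\tau-t)}\big(Z^{\mathrm T}\phi-C^{\mathrm T}Cx_g\big)(\tau)\,d\tau,$$
so $g$ is continuous.

Let $r_0=g$. Then $r_k=f_k\in\mathcal M$ and $\|f_k\|\le1$. Write
$$a_k=\langle f_k,g\rangle,\quad\theta=\frac{h^\nu}{c_\nu\sigma},\quad J=[0,T-h),\quad J_t=[t,t+h].$$
For $t\in J$, let $w=w_{k,t}$ be the least-norm splice of $(f_{k+1},f_k)$, and put $d=w-f_k$. Theorem 2 gives $\|w\|\le\|f_k\|$. Fix $\alpha\in[-1,1]$ and define
$$S_k=\int_J\|w_{k,t}-\alpha g\|_{J_t}^2\,dt.$$
All estimates below are uniform in $\alpha$, $k$, $t$ and the gains.

*Step i): The energy available for splices.* The inequality $\|w\|\le\|f_k\|$ reads
$$\|w\|_{J_t}^2\le\|f_k\|_{J_t}^2+\|f_k\|_{[0,t]}^2-\|f_{k+1}\|_{[0,t]}^2.$$
The state $x_d$ is bounded and vanishes from $t+h$ onwards. Since $\nu\ge2$, (5) gives $z_d=O(h)$ on $J_t$. Applying (17) to $d$ therefore yields
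$$\langle d,g\rangle_{J_t}=\Psi_t(f_{k+1})-\Psi_t(f_k)+O(h^2),\qquad\Psi_t(f)=\langle z_f,\phi\rangle_{[0,t]}-\langle f,g\rangle_{[0,t]}.$$
Put $\Omega_t(f)=\|f\|_{[0,t]}^2+2\alpha\Psi_t(f)$, which is bounded on the unit ball. The last two relations give
$$\|w-\alpha g\|_{J_t}^2\le\|f_k-\alpha g\|_{J_t}^2+\Omega_t(f_k)-\Omega_t(f_{k+1})+O(h^2).$$
The first term on the right has integral over $J$ at most $h\|f_k-\alpha g\|^2$, and the $\Omega_t$ terms telescope in $k$. For any $l$ consecutive trials, it follows that
$$\sum_kS_k\le h\sum_k(1-2\alpha a_k+\alpha^2)+O(1+lh^2). \tag{18}$$

*Step ii): The progress permitted by this energy.* Let $\psi_h(\tau)=(-1)^\nu h^{\nu-1}\psi(\tau/h)$ on $[0,h]$, and let it vanish elsewhere. Then
$$\|\psi_h\|=h^{\nu-1/2}/c_\nu,\qquad\|\psi_h\|_{L^1}=O(h^\nu),\qquad\textstyle\int\psi_h=0,$$
where the last equality uses $\nu\ge2$. Integrating by parts $\nu$ times, with (5) and $x_d(t+h)=0$, gives
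$$\int_{J_t}\psi_h(\tau-t)z_d^{(\nu)}(\tau)\,d\tau=Z_hx_d(t),\qquad Z_h=\sum_{i=0}^{\nu-1}(-h)^i\psi^{(\nu-1-i)}(0)ZA^i.$$
Since $Z_h=Z+O(h)$, the numbers $\hat a_k=\int_J\phi^{\mathrm T}Z_hx_{f_k}\,dt$ satisfy $\hat a_k=a_k+O(h)$. As $x_d(t)=x_{f_{k+1}}(t)-x_{f_k}(t)$,
$$\hat a_{k+1}-\hat a_k=\int_J\phi(t)^{\mathrm T}\int_{J_t}\psi_h(\tau-t)\big(z_w^{(\nu)}-z_{f_k}^{(\nu)}\big)(\tau)\,d\tau\,dt.$$

The contribution of $f_k$ is $o(h^\nu)$. Indeed, $z_{f_k}^{(\nu)}$ is bounded in $L^2$, while $\|\psi_h*(\phi1_J)\|=o(h^\nu)$ by the zero mean of $\psi_h$ and the continuity of translations in $L^2$.

For the other contribution, write
$$z_w^{(\nu)}=\bar B(v_w-\alpha v_g)+(\alpha\bar Bv_g+ZA^\nu x_w).$$
The functions in the last bracket form an equicontinuous family, so they also contribute $o(h^\nu)$. Since $\bar B$ has norm one, the Cauchy–Schwarz inequality and (17) give
$$|\hat a_{k+1}-\hat a_k|\le\theta\sqrt{S_k/h}+o(h^\nu). \tag{19}$$

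*Step iii): The limit.* Set $a^h(\tau)=a_{\lfloor\tau/\theta\rfloor}$. Sum (19), apply the Cauchy–Schwarz inequality and (18), and use $\theta/h\to0$. For $0\le\tau_1<\tau_2\le\pi/2$, we obtain
$$|a^h(\tau_2)-a^h(\tau_1)|\le\Big[(\tau_2-\tau_1)\int_{\tau_1}^{\tau_2}(1-2\alpha a^h+\alpha^2)\,d\tau\Big]^{1/2}+o(1).$$
Consider any sequence $h\to0$ and any choices of gains. Taking $\alpha=0$, the Arzelà–Ascoli argument gives a subsequence along which $a^h$ converges uniformly to a Lipschitz function $a$, with $a(0)=1$ and $|a|\le1$.

Pass to the limit, take $\alpha=a(\tau_1)$, and let $\tau_2\downarrow\tau_1$. This gives $|\dot a|\le\sqrt{1-a^2}$ almost everywhere. Hence $\arccos(\lambda a)$ is 1-Lipschitz for every $\lambda\in(0,1)$, and letting $\lambda\uparrow1$ gives $a(\tau)\ge\cos\tau$. Since the sequence was arbitrary and $\|r_k\|\ge a_k$, (13) follows. ∎

*Proof of Theorem 4, part 2.* The lower bound follows from (13). For the upper bound, fix $0<\eta<\epsilon/4$ and let $\|f_0\|\le1$. We construct three phases of monotone trials, all independent of $f_0$.

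*Step i): Reduction to finitely many modes.* Apply (11), with $\delta=\eta^{-1}\ln(3/\eta)h^\nu$, for $\lceil\eta h^{-\nu}\rceil$ trials. Then apply $L=P_2$ once. By (16), the resulting component orthogonal to $\mathcal M_\delta$ has norm at most $\eta$. The component $\tilde f\in\mathcal M_\delta$ satisfies $\|\tilde f\|\le1$ and $P_2\tilde f=0$, hence $\|P_1\tilde f\|\le\delta$. By (14),
$$|\langle\tilde f,w\rangle|\le\delta\|w\|+c'\eta^{-1}\ln(3/\eta)\max|x_w|\qquad(w\in\mathcal M).$$

The map $w\mapsto x_w$ is compact into the continuous functions, and continuous elements are dense in $\mathcal M$. We can therefore choose a finite-dimensional space $V\subset\mathcal M$ of continuous functions, independent of $h$, such that the last term is at most $\eta\|w\|$ for $w\perp V$. For small $h$, the excess error after this phase is within $3\eta$ of the unit ball of $V$.

*Step ii): Rotation.* For $f\in V$, put
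$$\hat\sigma^2=\sigma^2+\eta T,\qquad\mu_f(t)=\frac{|z_f(t)|^2+\eta\|f\|^2}{\hat\sigma^2},$$
so that $\int_0^T\mu_f\le\|f\|^2$. Partition $[0,T]$ into new cells $I_i$ of length at most $h^2$. Each space $\mathcal M[I_i]\cap V^\perp$ is infinite-dimensional, and $f\mapsto\int_{I_i}\mu_f$ is a positive definite quadratic form on $V$. Hence there are linear maps
$$W_i:V\to\mathcal M[I_i]\cap V^\perp,\qquad\|W_if\|^2=\int_{I_i}\mu_f.$$
Define
$$W=\sum_iW_i,\quad\theta=\frac{h^\nu}{c_\nu\hat\sigma},\quad\alpha_j=\eta+j\theta,\quad M_jf=f\cos\alpha_j+Wf\sin\alpha_j.$$
Let $l$ be the first index with $\alpha_l\ge\arccos(\epsilon-4\eta)$. For small $h$, we have $\alpha_l<\pi/2$. We claim that $M_jf\to M_{j+1}f$ is admissible for all $j<l$ and $f\in V$.

Take $\|f\|=1$. Since $Wf\perp f$ and $\|Wf\|\le1$, we have $\|M_{j+1}f\|\le\|M_jf\|$. Given $t\in[0,T-h)$, let $[a,b]$ be the union of the cells contained in $[t,t+h]$, so that $b-a=h+O(h^2)$. Let $\zeta$ be the least-energy piece on $[a,b]$ from $x_f(a)$ to $0$, and put
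$$\Delta=\cos\alpha_{j+1}-\cos\alpha_j=-\theta(\sin\alpha_j+o(1)).$$
The state of $Wf$ vanishes at $a$ and $b$. Therefore
$$w=\begin{cases}M_{j+1}f&\text{on }[0,a],\\ f\cos\alpha_j+\Delta\zeta&\text{on }[a,b],\\ M_jf&\text{on }[b,T]\end{cases}$$
is a splice. The functions $f$ and $Wf$ are orthogonal on each cell, and $\sin^2\alpha_{j+1}-\sin^2\alpha_j\le\theta$. Thus
$$\|w\|^2-\|M_jf\|^2\le\theta+2|\Delta\langle f,\zeta\rangle_{[a,b]}|+\Delta^2\|\zeta\|^2-\sin^2\alpha_j\int_a^b\mu_f. \tag{20}$$

We estimate these terms uniformly in $f$, $j$ and $t$. First, $\theta=o(h)$ because $\nu\ge2$.

Next, Lemma 2 gives $\|\zeta\|_{L^1}=O(h^{1-\nu})$, and hence $\max|x_\zeta|=O(h^{1-\nu})$. Integrating the state equation yields
$$B\int_a^bv_\zeta=-x_f(a)-A\int_a^bx_\zeta=O(h^{2-\nu}).$$
The least-energy input $v_\zeta$ takes values in $(\ker B)^\perp$, so $\int_a^b\zeta=O(h^{2-\nu})$. Since the unit ball of $V$ is equicontinuous,
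$$\langle f,\zeta\rangle_{[a,b]}=f(a)^{\mathrm T}\int_a^b\zeta+o(\|\zeta\|_{L^1})=o(h^{1-\nu}).$$
The second term in (20) is therefore $o(h)$.

Finally, Lemma 2 and the definition of $\mu_f$ give
$$\Delta^2\|\zeta\|^2=h\sin^2\alpha_j\frac{|z_f(a)|^2}{\hat\sigma^2}+o(h),\qquad\int_a^b\mu_f=h\frac{|z_f(a)|^2+\eta}{\hat\sigma^2}+o(h).$$
The right side of (20) is thus at most $-h\eta\sin^2\eta/\hat\sigma^2+o(h)$, which is negative for small $h$. This proves the claim. Theorem 2 now supplies $l$ linear monotone gains with preview $h$ and $E_jM_j=M_{j+1}$.

*Step iii): Removal.* In one last trial, take for $L$ the projector onto $\bigoplus_i\mathcal M[I_i]$. This gain is monotone, has preview $h$, and removes $Wf$. For $\|f\|\le1$, it therefore reduces $M_lf$ to norm at most $\cos\alpha_l\le\epsilon-4\eta$.

Since $\|M_0f-f\|\le\eta\|f\|$, the actual excess error after Step i) is within $4\eta$ of $M_0f$ for some $f$ in the unit ball of $V$. All later trials are linear contractions, so this deviation does not grow. The final excess error is at most $\epsilon$, and
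$$\limsup_{h\to0}h^\nu K_{\rm m}(h,\epsilon)\le\eta+c_\nu\sqrt{\sigma^2+\eta T}\,\arccos(\epsilon-4\eta).$$
Letting $\eta\to0$ proves (12). ∎

## V. Illustrative Examples

The values below are evaluations of the formulas, with $T=10$.

*Example 1:* Consider Example 1 of [3]. The column space of $G_1$ is spanned by $(120s-170,\ 111s+82,\ 0)^{\mathrm T}$ and $(0,0,1)^{\mathrm T}$. This gives $n=\nu=1$ and
$$A=\frac{11298}{26721},\qquad B=[1\ \ 0],\qquad C=\frac{28710}{26721}.$$
With $\omega=\sqrt{A^2+C^2}$, the solutions of (4) are $\Sigma(t)=(\omega\coth\omega t-A)^{-1}$ and $X=C^2\Sigma$. Since $\Sigma$ is log-concave, the maximum in (8) occurs at $T/2$, and $\kappa\approx1.78$.

Up to the rounding of its entries, the gain used in [3] ignores exactly the last output coordinate in (3). Its worst-case ratio is therefore $(1+\|H\|^2)^{1/2}\approx87$. Here $\|H\|=(C/A)\cosh(\varkappa T)$ is the norm on $L^2[0,T]$, where $\varkappa>0$ solves $\varkappa=A\tanh(\varkappa T)$. With preview $h=1$, the gain of Theorem 3 has ratio one and contraction factor $\rho(1)\approx0.51$.

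*Example 2:* Let $G_1=(s^{-1},s^{-3})^{\mathrm T}$. Then $H=s^{-2}$, $\nu=2$ and $c_2=\sqrt{12}$. Problem (6) is the eigenvalue problem of a clamped-free beam, so $\sigma=[1+(\mu/T)^4]^{-1/2}$, where $\mu\approx1.875$ is the least positive root of $\cos\mu\cosh\mu=-1$.

A tenfold reduction of the excess error by monotone gains takes asymptotically about $5.09\,h^{-2}$ trials. Without monotonicity, at most $10/h+1$ trials remove it completely.

## VI. Conclusions

Under C1)–C4), causal laws of the form (2) cannot always learn the closest trackable trajectory, and their least worst-case loss is (8). Any positive preview removes the loss, with the optimal linear contraction factor (10). The trial count for linear gains is of order $h^{-1}$ when transients are allowed, and of order $h^{-\nu}$ when the error must never increase. For $\nu\ge2$, the splicing criterion determines the latter count up to a factor $1+o(1)$.

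## Appendix

*Proof of Lemma 1.* Parrott's theorem [23] states the following. If the first row and the first column of a $2\times2$ operator block matrix have norm at most $\gamma$, the remaining block can be chosen so that the whole matrix has norm at most $\gamma$. The real case follows by taking real parts.

By continuity, we may assume that the $\mathcal X_t$ are closed. Consider finitely many indices, relabeled $1,\dots,m$ in increasing order. Suppose that $\tilde F:\mathcal X_1\to R_j\mathcal Y$ has norm at most $\gamma$ and meets the first $j$ conditions. For $j=1$ we can take $\tilde F=F_1$.

On $\mathcal X_{j+1}$ we have $\tilde F=R_jF_{j+1}$. Thus $\tilde F$ and $F_{j+1}$ are a compatible first row and first column of an operator $\mathcal X_1\to R_{j+1}\mathcal Y$, and Parrott's theorem completes the induction step. Extending by zero shows that every finite set of conditions can be met. The conditions are closed, and the ball of radius $\gamma$ is compact, in the weak operator topology. Hence all of them can be met at once. ∎

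*Proof of Lemma 2.* Let $\mathcal G_h$ be the controllability Gramian on $[0,h]$. Then
$$h^{2\nu-1}\xi^{\mathrm T}\mathcal G_h^{-1}\xi=\max_{c\in\mathbb R^n}\Big(2c^{\mathrm T}\xi-\int_0^1\big|h^{1-\nu}B^{\mathrm T}e^{A^{\mathrm T}h\tau}c\big|^2d\tau\Big).$$
The vector in the integral equals $\pi_{c,h}(\tau)+O(h|c|)$, where
$$\pi_{c,h}(\tau)=\sum_{j=0}^{\nu-1}h^{j+1-\nu}B^{\mathrm T}(A^{\mathrm T})^jc\,\frac{\tau^j}{j!}.$$
By controllability, $\|\pi_{c,h}\|_{[0,1]}$ is at least a positive constant times $|c|$ for $h\le1$. Hence the maximizers $c$ and the coefficients of their polynomials stay bounded. Every limit point of the maximizers therefore has the form $Z^{\mathrm T}\lambda$. By the extremal property of $\psi$, the upper limit of the maximum is at most
$$\max_\lambda\big(2\lambda^{\mathrm T}Z\xi-|\lambda|^2/c_\nu^2\big)=c_\nu^2|Z\xi|^2.$$

Conversely, for $c=\sum_{i<\nu}\psi^{(\nu-1-i)}(0)h^i(A^{\mathrm T})^iZ^{\mathrm T}\lambda$, we have $c\to Z^{\mathrm T}\lambda$ and $\pi_{c,h}\to\psi\bar B^{\mathrm T}\lambda$. The bound is thus attained in the limit, and $h^{2\nu-1}\mathcal G_h^{-1}\to c_\nu^2Z^{\mathrm T}Z$.

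The least input energy from $\xi$ to $\xi'$ is $(\xi'-e^{Ah}\xi)^{\mathrm T}\mathcal G_h^{-1}(\xi'-e^{Ah}\xi)$. Along the corresponding piece, $\int_0^h|Cx|^2=O(h|\xi|^2+h^2\|v\|^2)=o(h^{1-2\nu})$. The lemma follows. ∎
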